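\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\U{\mathcal U}
\def\Var{\mathrm{Var}}
\def\Ent{\mathrm{Ent}}
\def\Osc{\mathrm{Osc}}
\def\dv{\operatorname{div}}
\def\oN{^{\otimes N}}

\begin{document}

\title[Propagation of chaos without a spectral gap]{Uniform in time propagation of chaos for bounded mean field perturbations of heavy-tailed measures.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean field Langevin dynamics whose reference measure $\nu=e^{-W}dx$ only satisfies a weak Poincar\'e inequality with a polynomial rate, of arbitrary exponent. The potential $W$ is smooth with bounded derivatives, the interaction is a smooth function of bounded smooth moments, and the particles start independently from a law with bounded density with respect to $\nu$. We prove that the empirical measure of $N$ particles follows the McKean--Vlasov flow with the optimal mean square error $O(1/N)$, uniformly in time, if and only if the flow converges to a coercive minimizer of the free energy. This always happens for convex interactions, whatever their strength. Under the same condition, the relative entropy of the flow decays at the rate that the weak inequality gives for one free particle, and so does the entropy per particle of the system, up to $O(1/N)$. All generalized Cauchy measures are covered, and for them the rate is sharp.
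\end{abstract}

\maketitle

\section{Introduction}

A large system of weakly interacting diffusions is described, on bounded time intervals, by a nonlinear Fokker--Planck equation. Whether this description stays accurate forever matters in statistical physics, and also whenever particles are used to sample or to optimize over probability measures. The usual positive answers come from a functional inequality or a contraction property, which makes the dynamics forget its past errors exponentially fast. When the confinement is so weak that the equilibrium has heavy tails, there is no spectral gap, and the relaxation need not even be integrable in time. We show that, for bounded smooth interactions, the optimal uniform estimate nevertheless survives.

\noindent\textbf{Self-consistent perturbations.}
Cattiaux, Cordero-Encinar and Guillin \cite{CCG} study how weak functional inequalities pass from $\nu=e^{-W}dx$ to $e^{-U}\nu$ for a given function $U$. Here $U$ is produced by the law of the process itself. Given a bounded map $\varphi$ from $\R^d$ to a Hilbert space and a function $\Phi$ on that space, put
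$$U_y=\<\nabla\Phi(y),\varphi\>+\ln\nu\big(e^{-\<\nabla\Phi(y),\varphi\>}\big),\qquad d\mu_y=e^{-U_y}d\nu .$$
Writing $\widehat m=\frac1N\sum_i\delta_{x_i}$ for the empirical measure of a configuration, the particle system and its mean field limit are
\begin{align}
dX^i_t&=-\nabla\big(W+U_{\widehat m_t(\varphi)}\big)(X^i_t)\,dt+\sqrt2\,dB^i_t,\qquad 1\le i\le N,\label{eqpart}\\
\partial_tm_t&=\dv\big(\nabla m_t+m_t\nabla(W+U_{y_t})\big),\qquad y_t=m_t(\varphi).\label{eqMV}
\end{align}
We denote by $\pi_t$ the law of \eqref{eqpart} started from $m_0\oN$. The system is reversible for $\pi_*\propto e^{-N\Phi(\widehat m(\varphi))}\nu\oN$. Equation \eqref{eqMV} dissipates the free energy
$$\F(m)=H(m|\nu)+\Phi(m(\varphi)),$$
where $H$ is the relative entropy.

\subsection{Weak Poincar\'e inequalities and many particles}

Following R\"ockner and Wang \cite{RW}, we assume that
\begin{equation}\label{eqWP}
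\Var_\nu(f)\le\beta_\nu(s)\int|\nabla f|^2d\nu+s\,\Osc^2(f),\qquad 0<s<1 .
\end{equation}
Without interaction, the variance of a bounded observable then decays at least like
$$\xi(t)=\inf_{0<s<1}\big(s+e^{-t/\beta_\nu(s)}\big),$$
and like $t^{-p}$ if $\beta_\nu(s)\le Cs^{-1/p}$. For the generalized Cauchy law of order $\alpha$ one has $p=\alpha/2$.

The static perturbation theory gives nothing uniform in $N$ for \eqref{eqpart}. Tensorization turns $\beta_\nu(s)$ into $\beta_\nu(s/N)$ \cite{BCR}, and the Holley--Stroock argument \cite[Remark 2.6]{CCG} costs a further factor $e^{CN}$. There is a difficulty even for \eqref{eqMV}. Using \eqref{eqWP} requires a bound on the density, and a moving potential may push mass into the tails.

\subsection{Earlier uniform in time estimates}

Uniform propagation of chaos has been obtained from convexity of the potentials \cite{Mal,CGM}, from reflection couplings \cite{DEGZ}, and from logarithmic Sobolev inequalities \cite{GLWZ,DGPS,LLF}. For convex energies and logarithmic Sobolev reference measures, the flow was studied in \cite{NWS,Chi} and the particles in \cite{CRW}. Sharp weak or local rates are proved in \cite{DT} on the torus and in \cite{AL} under displacement convexity. The link with the absence of phase transition is the subject of \cite{DGPS}.

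In these works the state space is compact or the equilibrium has light tails. Without any confinement one can sometimes use dispersion instead \cite{RS}. Heavy tails were treated by Roberto \cite{Rob} for a different question, the relaxation of lattice spin systems. We do not know of an earlier uniform estimate of optimal order for \eqref{eqpart} under \eqref{eqWP}.

\subsection{Outline and contributions}

Our standing assumptions (H1)--(H3) are stated in Section \ref{secflow}. They ask for smooth data with bounded derivatives, a polynomial rate in \eqref{eqWP}, and a bounded initial density. The main result is Theorem \ref{thmchaos}. It says that
$$\sup_{t\ge0}\ \mathbb E\,|\widehat m_t(\psi)-m_t(\psi)|^2\le \frac CN\qquad\text{for all $N$ and all } |\psi|\le1$$
(with $\psi$ Hilbert valued) holds exactly when $m_t$ converges to a minimizer $m_*$ such that $\F-\F(m_*)$ dominates a multiple of $H(\cdot|m_*)$. The exponent $p$ does not enter this criterion. In that case $\pi_t$ even stays at bounded relative entropy from a product measure, uniformly in $t$ and $N$.

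The proof has three steps.

(i) In Section \ref{secflow} we bound the Fisher--Rao speed $\|\partial_t\ln m_t\|_{L^2(m_t)}$ by $C/t$ times the square root of the free energy lost on $[t/2,t]$. Together with \eqref{eqWP}, this makes the speed integrable for every $p>0$. The density then stays bounded, and the flow converges at the unperturbed rate (Theorem \ref{thmflow}).

(ii) In Section \ref{secexp} we prove exponential moments for $t\,\partial_t\ln n_t$, where $n_t$ solves the linear equation driven by $y_t$.

(iii) In Section \ref{secchaos} we compare $\pi_t$ with a local Gibbs state, as in Yau's relative entropy method \cite{Yau} and the modulated free energy of \cite{BJW} (see also \cite{JW}). The usual estimate of the error involves the velocity field of the flow. For Cauchy tails its $L^2$ norm is expected to be of order $t^{-1/2-\alpha/4}$, which is not integrable if $\alpha\le2$. An exact integration by parts replaces it by the Fisher--Rao speed (Proposition \ref{propkey}).

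\section{Perturbation of weak Poincar\'e inequalities along the nonlinear flow.}\label{secflow}

The following assumptions are in force in the whole paper.
\begin{enumerate}
\item[(H1)] $\nu=e^{-W}dx$ is a probability measure on $\R^d$, and $W$ is smooth with all its derivatives of order at least one bounded. Inequality \eqref{eqWP} holds with $1\le\beta_\nu(s)\le Cs^{-1/p}$ for some $p>0$.
\item[(H2)] $\mathbb H$ is a separable Hilbert space. The map $\varphi:\R^d\to\mathbb H$ is smooth and bounded together with its derivatives. The function $\Phi:\mathbb H\to\R$ is smooth, and each of its derivatives is bounded on bounded sets.
\item[(H3)] $m_0$ is a probability measure and $dm_0/d\nu$ is bounded.
\end{enumerate}
Assumption (H2) contains the pair energies $\iint K(x-x')\,m(dx)m(dx')$, where $K$ is the Fourier transform of an even signed measure with moments of all orders. One takes $\varphi(x)=(\cos\<\omega,x\>,\sin\<\omega,x\>)_\omega$. Attractive and repulsive Gaussian kernels are examples. Any nondegenerate Gaussian law satisfies (H3).

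The constants $c,C>0$ may depend on these data, but never on $t$ or $N$. Our results concern the following stability condition.
\begin{enumerate}
\item[(S)] $m_t$ converges in total variation to a minimizer $m_*$ of $\F$, which is \emph{coercive}: for some $\gamma\in(0,1]$ and all $m$, $\ \F(m)-\F(m_*)\ge\gamma H(m|m_*)$.
\end{enumerate}
Set $B_y(\eta)=\Phi(y+\eta)-\Phi(y)-\<\nabla\Phi(y),\eta\>$. A minimizer of $\F$ always exists, by weak compactness of the sublevel sets of the entropy. It satisfies $m_*=\mu_{y_*}$ with $y_*=m_*(\varphi)$. Any such fixed point satisfies
\begin{equation}\label{eqgap}
\F(m)-\F(m_*)=H(m|m_*)+B_{y_*}(m(\varphi)-y_*).
\end{equation}
In particular $m_*$ is coercive when $\Phi$ is convex.

We write $\mathfrak h^2(a,b)=\int(\sqrt a-\sqrt b)^2$. Recall that $\mathfrak h^2(a,b)\le H(a|b)\le\chi^2(a|b)$, and that the three quantities are comparable when $da/db$ is bounded. The entropy inequality gives, for any $N\ge1$,
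\begin{equation}\label{eqtri}
H(\pi|b\oN)\le2H(\pi|a\oN)+N\chi^2(a|b).
\end{equation}

The static facts that we need are gathered in the next statement.

\begin{proposition}\label{propstatic}
Let $m_*$ be a coercive minimizer. There is a total variation ball $\U$ centered at $m_*$ such that, for $m\in\U$ and $y=m(\varphi)$,
\begin{enumerate}
\item[(1)] $H(m'|m)+B_y(m'(\varphi)-y)\ge cH(m'|m)$ for every probability measure $m'$,
\item[(2)] $m(g^2)+\<\Phi''(y)\,m(g\varphi),m(g\varphi)\>\ge c\,m(g^2)$ for every $g\in L^2(m)$ with $m(g)=0$,
\item[(3)] $\F(m)-\F(m_*)\le CH(m|\mu_y)$.
\end{enumerate}
If $\Phi$ is convex, $\U$ can be taken to be the set of all probability measures.
\end{proposition}
We postpone the proof to Appendix \ref{appflow}.

Let us fix the notation for the dynamics. Since $\dot y_t=m_t(\Delta\varphi-\nabla(W+U_{y_t})\cdot\nabla\varphi)$, all the derivatives of $t\mapsto y_t$ are bounded, by induction. Put $\mu_t=\mu_{y_t}$ and
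$$h_t=\partial_tU_{y_t}=\<\Phi''(y_t)\dot y_t,\varphi-\mu_t(\varphi)\>.$$
A \emph{linear solution} is a solution of $\partial_tn=\dv(\nabla n+n\nabla(W+U_{y_t}))$ whose initial value is a probability measure with bounded density with respect to $\nu$. The flow $m_t$ is one of them. To a linear solution we attach
$$\rho=\frac{dn_t}{d\mu_t},\qquad u=\ln\rho,\qquad\sigma=\partial_t\ln n_t,\qquad w=\partial_tu=\sigma+h .$$
Then $\partial_tn=\dv(\mu_t\nabla\rho)=\dv(n\nabla u)$, that is
\begin{equation}\label{eqIPP}
n(\sigma g)=-n(\nabla u\cdot\nabla g).
\end{equation}
Moreover $\partial_t\rho=\Delta\rho-\nabla(W+U_{y_t})\cdot\nabla\rho+h\rho$, so the maximum principle gives
\begin{equation}\label{eqmax}
e^{-A(t)}\inf\rho_0\le\rho_t\le e^{A(t)}\sup\rho_0,\qquad A(t)=\int_0^t\|h_s\|_\infty ds .
\end{equation}

\begin{remark}\label{remreg}
By interior parabolic estimates, $\rho$ is positive and smooth with bounded derivatives for $t>0$. For $t\ge1$ each derivative is at most a constant times $\sup\rho_{t-1}$.

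We also need to differentiate $\ln\rho$ when $\rho$ is not bounded below. Wang's Harnack inequality for diffusions with Lipschitz drift \cite{Wang} reads $(Pf(x'))^a\le C_aP(f^a)(x)$ for $f\ge0$, $a>1$ and $|x-x'|\le1$. With the Feynman--Kac formula it gives $\rho_t(x')=O(\rho_t(x)^{1/a})$. Interpolating with the bounds on higher derivatives, we see that each derivative of $\rho$ is $O(\rho^{1-\varepsilon})$ for all $\varepsilon>0$, locally uniformly in $t>0$. Hence $\rho$ times any polynomial in $u$ and its derivatives is bounded. This justifies the differentiations and integrations by parts below. \hfill$\diamondsuit$
\end{remark}

\begin{theorem}\label{thmflow}
Assume (H1)--(H3). If $\Phi$ is convex then (S) holds. Whenever (S) holds, $A(\infty)<\infty$, so that $m_t\le C\nu$ for all $t$, and for $t\ge1$
$$H(m_t|m_*)\le C\min\{t^{-p},\xi(ct)\},\qquad\|\partial_t\ln m_t\|_{L^2(m_t)}\le C\,t^{-1-p/2}.$$
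\end{theorem}

If $\Phi$ is convex or (S) holds, there is $t_0\ge1$ such that $m_t\in\U$ for $t\ge t_0$. In the rest of this section $\rho,u,\sigma,w$ refer to $n=m$. We set $D(t)=\F(m_t)-\F(m_*)$ and $I=m(|\nabla u|^2)$, so that $D'=-I$. The following estimate does not use \eqref{eqWP}.

\begin{lemma}\label{lemspeed}
For $t\ge2t_0$, $\ t^2\,m_t(\sigma_t^2)\le C\,(D(t/2)-D(t))$.
\end{lemma}
\begin{proof}
Since $\dot y=m(\sigma\varphi)$, Proposition \ref{propstatic} (2) shows that
$$Q:=m(\sigma w)=m(\sigma^2)+\<\Phi''(y)\dot y,\dot y\>$$
is comparable to $m(\sigma^2)$. In particular $|\dot y|+\|h\|_\infty\le C\sqrt Q$. We have $\partial_t^2m=\dv(m\nabla w+m\sigma\nabla u)$, and $m(\sigma^3)=-2m(\sigma\nabla\sigma\cdot\nabla u)$ by \eqref{eqIPP}. Therefore
\begin{align*}
Q'&=2\int w\,\partial_t^2m-m(\sigma^3)+\Phi'''(y)[\dot y,\dot y,\dot y]\\
&=-2m(|\nabla w|^2)-2m(\sigma\nabla h\cdot\nabla u)+O(Q^{3/2}).
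\end{align*}
Write $\sigma\nabla h=\nabla(wh-h^2/2)-h\nabla w$ and use \eqref{eqIPP} again. This gives
$$|m(\sigma\nabla h\cdot\nabla u)|\le CQ^{3/2}+C\sqrt{QI\,m(|\nabla w|^2)} .$$
Finally $Q=-m(\nabla u\cdot\nabla w)$, so that $Q^2\le I\,m(|\nabla w|^2)$. Thus $Q^{3/2}$ is dominated by the square root above, and
$$Q'\le-m(|\nabla w|^2)+CIQ .$$
If $Q$ vanishes at some time, it vanishes afterwards. Otherwise $(1/Q)'\ge1/I-CI/Q$. Since $\int_{t_0}^\infty I\le D(t_0)$, the Gronwall and Cauchy--Schwarz inequalities yield
$$\frac1{Q(t)}\ge c\int_{t/2}^t\frac{ds}{I(s)}\ge\frac{c\,t^2}{4\,(D(t/2)-D(t))}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmflow}]
The lemma implies $\int_{2t_0}^\infty s\,m_s(\sigma_s^2)\,ds<\infty$. By Cauchy--Schwarz, $A(t)\le C\sqrt{\ln t}$ for $t\ge2$. Hence $M_t=\sup\rho_t$ grows more slowly than any power of $t$.

The functions $U_{y_t}$ are uniformly bounded, so $\mu_t$ satisfies \eqref{eqWP} with its right hand side multiplied by a constant. By Proposition \ref{propstatic} (3), for $t\ge t_0$ and $0<s<1$,
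\begin{equation}\label{eqD}
D\le C\,\Var_{\mu_t}(\rho)\le C_1M_t^2\,\big(\beta_\nu(s)I+s\big).
\end{equation}
Take $C_1\ge D(t_0)$ and $s=D/(2C_1M_t^2)$. As long as $D>0$ we obtain
\begin{equation}\label{eqD2}
(D^{-1/p})'\ge c\,M_t^{-2-2/p}.
\end{equation}
The right hand side is at least $ct^{-1/2}$, whence $D\le Ct^{-p/2}$. Going back to the lemma, $\|h_t\|_\infty\le Ct^{-1-p/4}$. Thus $A(\infty)<\infty$ and $M_t$ is bounded.

Now \eqref{eqD2} gives $D\le Ct^{-p}$, and integrating \eqref{eqD} with $s$ fixed gives $D\le C\xi(ct)$. Coercivity yields the entropy bound, and in the convex case this proves (S). The last bound follows from Lemma \ref{lemspeed}. Bounded time intervals only affect the constants.
\end{proof}

\begin{example}\label{exrates}
Assume (H2), (H3) and (S). The rates $\beta_\nu$ below are those of \cite{CGGR}, recalled in \cite[Example 2.3]{CCG}. To get lower bounds, suppose also that $m_0$ has compact support. For a bounded Lipschitz function $\theta$,
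\begin{equation}\label{eqDG}
\frac d{dt}\mu_t(\theta^2\rho^2)\le2\mu_t(\rho^2|\nabla\theta|^2)+\|h\|_\infty\,\mu_t(\theta^2\rho^2).
\end{equation}
If $\mu_t(\rho^2\mathbf 1_{|x|>L})$ is a small enough multiple of $\nu(|x|>L)$, then $m_t(|x|>L)\le\frac14m_*(|x|>L)$. It follows that $H(m_t|m_*)\ge\mathfrak h^2(m_t,m_*)\ge c\,\nu(|x|>L)$.
\begin{enumerate}
\item[(1)] \textbf{Generalized Cauchy distributions.}

Let $\nu\propto(1+|x|^2)^{-(\alpha+d)/2}$ with $\alpha>0$, so that $p=\alpha/2$. Let $L=K\sqrt t$ with $K$ large, and let $\theta$ increase linearly from $0$ to $1$ between $|x|=L/2$ and $|x|=L$. Since $\rho$ and $A$ are bounded, \eqref{eqDG} gives $\mu_t(\theta^2\rho^2)\le CK^{-2}L^{-\alpha}$. Hence, for $t\ge1$,
$$c\,t^{-\alpha/2}\le H(m_t|m_*)\le C\,t^{-\alpha/2}.$$
\item[(2)] \textbf{Subbotin distributions.}

Let $\nu\propto\exp(-(1+|x|^2)^{\alpha/2})$ with $0<\alpha<1$, a bounded perturbation of $e^{-|x|^\alpha}$. Here $\beta_\nu(s)=C\ln^{2(1-\alpha)/\alpha}(e/s)$. Take $L=Kt^{1/(2-\alpha)}$ and $\theta=\exp(\frac L{2t}\min(|x|,L))$. Then \eqref{eqDG} gives $\mu_t(\rho^2\mathbf 1_{|x|>L})\le Ce^{-L^2/(2t)}$ for large $t$. Choosing $K$ large we get, for large $t$,
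$$\exp(-Ct^{\alpha/(2-\alpha)})\le H(m_t|m_*)\le\exp(-ct^{\alpha/(2-\alpha)}).$$
\end{enumerate}
\hfill$\diamondsuit$
\end{example}

\section{Exponential moments of the time derivative.}\label{secexp}

In this section we assume (S). An $L^2$ bound on $\sigma$ is not enough for the particle system, because it cannot be transferred to a law which is only close in entropy. For a symmetric Markov semigroup, higher moments of the time derivative come from Stein's analyticity theorem \cite{Stein}. Our equation is not autonomous, and we give a direct argument. It requires some control of the acceleration of the potential.

\begin{lemma}\label{lemacc}
For $t\ge1$, $\quad t\|h_t\|_\infty+\int_t^{2t}s\,\|\dot h_s\|_\infty\,ds\le C$.
\end{lemma}
This is an energy estimate, proved in Appendix \ref{appexp}.

\begin{proposition}\label{propexp}
Let $n$ be a linear solution such that $|u|\le\ell$ at all times, with $\ell\ge1$. Then
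$$n_t\big(e^{c\,t|\sigma_t|/\ell}\big)\le C\qquad\text{for }t\ge2,$$
where $c$ and $C$ do not depend on $n$ or $\ell$.
\end{proposition}
\begin{proof}
Let $\tau=t-1\ge0$, $z=\tau w$ and $\lambda=c_0/\ell$, where $c_0$ will be small. Write $\mathrm{ch}=\cosh(\lambda z)$, $\mathrm{sh}=\sinh(\lambda z)$ and
$$Y=n(\mathrm{ch}),\quad Z=n(|z|\,\mathrm{ch}),\quad E=\lambda^2\tau\,n(|\nabla z|^2\mathrm{ch}),\quad J=\tau\,n(|\nabla u|^2\mathrm{ch}).$$
Put $X=Y+Z+\sqrt{EJ}$, and notice that $|\tau\sigma-z|=|\tau h|\le C$.

Differentiating $\sigma=n^{-1}\dv(n\nabla u)$ gives
$$\partial_tw=n^{-1}\dv(n\nabla w)+\nabla w\cdot\nabla u-\nabla h\cdot\nabla u+\dot h .$$
In $Y'$, the contribution of $\nabla w\cdot\nabla u$ cancels that of $\partial_tn$, by \eqref{eqIPP}. The same identity gives $-n(\mathrm{sh}\,\nabla h\cdot\nabla u)=n(\sigma h\,\mathrm{sh})+\lambda\,n(h\,\mathrm{ch}\,\nabla z\cdot\nabla u)$. Hence
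\begin{align}
\tau Y'&=-E+\lambda\,n\big((z+\tau^2\sigma h+\tau^2\dot h)\,\mathrm{sh}\big)+\lambda^2\tau^2n(h\,\mathrm{ch}\,\nabla z\cdot\nabla u)\nonumber\\
&\le-E+C_2\lambda X+\lambda\tau^2\|\dot h\|_\infty Y.\label{eqY}
\end{align}

Next apply \eqref{eqIPP} to $g=\mathrm{sh}$ and to $g=u\,\mathrm{ch}$. Since $z\,\mathrm{sh}\ge|z|\,\mathrm{ch}-1/\lambda$, we find
$$Z\le\sqrt{EJ}+CY+1/\lambda,\qquad J\le C\ell X .$$
So $X\le C\sqrt{\ell EX}+CY+1/\lambda$, which implies $X\le C(\ell E+Y+1/\lambda)$. For small $c_0$ it follows that $(C_2+1)\lambda X\le E+Y/2+C$. On the other hand $\lambda X\ge\lambda Z\ge Y-\cosh1$. Thus \eqref{eqY} becomes
$$\tau Y'\le-\big(\tfrac12-\lambda\tau^2\|\dot h\|_\infty\big)Y+C .$$
By Lemma \ref{lemacc}, the integral of $\tau^2\|\dot h\|_\infty\,d\tau/\tau$ over any interval $[a,2a]$ is at most $C$. Also $Y=1$ at $\tau=0$. For small $c_0$, Gronwall's lemma in the variable $\ln\tau$ gives $Y\le C$. It remains to use $t|\sigma|\le2|z|+C$ for $t\ge2$.
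\end{proof}

\section{Uniform in time propagation of chaos.}\label{secchaos}

We can now state the main result.

\begin{theorem}\label{thmchaos}
Assume (H1)--(H3). The following statements are equivalent, and they hold if $\Phi$ is convex.
\begin{enumerate}
\item[(1)] Condition (S) is satisfied.
\item[(2)] There is a constant $C$ such that, for all $N\ge1$ and $t\ge0$, some probability measure $n_t\ge(1-\frac1N)m_t$ satisfies $H(\pi_t|n_t\oN)\le C$.
\item[(3)] There is a constant $C$ such that, for all $N\ge1$, $t\ge0$ and every measurable $\psi$ with values in the unit ball of a separable Hilbert space,
$$\mathbb E\,|\widehat m_t(\psi)-m_t(\psi)|^2\le C/N .$$
\end{enumerate}
If they hold and $dm_0/d\nu$ is bounded away from $0$, one can take $n_t=m_t$ in (2).
\end{theorem}

The order $1/N$ cannot be improved, even at $t=0$. By subadditivity of the entropy, (2) also implies that the law of $k$ particles is within $C\sqrt{k/N}$ of $m_t^{\otimes k}$ in total variation, at all times.

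We use two auxiliary lemmas, both proved in Appendix \ref{appchaos}. The first one relies on averaged conditional laws, a device from the weak convergence approach to large deviations \cite{DE}.

\begin{lemma}\label{lememp}
Let $n$ and $\pi$ be probability measures on $\R^d$ and $(\R^d)^N$, and let $H=H(\pi|n\oN)$ be finite.
\begin{enumerate}
\item[(1)] If $\psi$ is Hilbert valued and $|\psi|\le b$, then $(\widehat m-n)(\psi)=\zeta_1+\zeta_2$ with
$$N\pi(|\zeta_1|^2)\le C\big(n(|\psi|^2)+b^2/N\big)(H+1),\qquad N\pi(|\zeta_2|)\le bH .$$
Moreover $N\pi(|(\widehat m-n)(\psi)|^2)\le Cb^2(H+1)$.
\item[(2)] Assume (S). Let $n\in\U$, $|y-n(\varphi)|\le2\|\varphi\|_\infty/N$ and $\eta=\widehat m(\varphi)-y$. Let $G=\mathcal Z^{-1}e^{-NB_y(\eta)}n\oN$ be normalized. Then $H(\pi|G)+1$ and $H+1$ are comparable, and
$$|\ln\mathcal Z|+n\oN\big(e^{cN|\eta|^2}\big)+\|dG/dn\oN\|_{L^{1+c}(n\oN)}\le C .$$
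\end{enumerate}
\end{lemma}

The second one is Gross's computation with a moving exponent \cite{Gross}, here with a decreasing exponent. We denote by $\mathcal L^*$ the Fokker--Planck operator of \eqref{eqpart}.

\begin{lemma}\label{lemRenyi}
Let $(G_t)_{s\le t\le T}$ be probability measures such that $\ln(dG_t/d\pi_*)$ is smooth and bounded together with its derivatives. Let $V_t(x)\ge0$ be bounded, and $a(t)\ge0$. Suppose that every bounded $g\in H^1(G_t)$ with $G_t(g^2)=1$ satisfies
\begin{equation}\label{eqhyp}
\int g^2\,(\mathcal L^*G_t-\partial_tG_t)\le G_t(|\nabla g|^2)+a(t)\big(\Ent_{G_t}(g^2)+1\big)+G_t(V_tg^2).
\end{equation}
Let $\tilde\pi_t=f_tG_t$ solve $\partial_t\tilde\pi=\mathcal L^*\tilde\pi-V\tilde\pi$, with $f_s\ge0$ bounded. If $1<q_s\le2$ and $q_t=1+(q_s-1)\exp(-2\int_s^ta)$, then
$$\|f_t\|_{L^{q_t}(G_t)}\le e^{\int_s^ta}\,\|f_s\|_{L^{q_s}(G_s)} .$$
\end{lemma}

Assume (S), and let us construct the comparison measures. Let $n^0$ be the linear solution started from $\nu$. By \eqref{eqmax} and Theorem \ref{thmflow}, $c\nu\le n^0_t\le C\nu$ for all $t$. From now on $\rho,u,\sigma$ refer to the linear solution
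$$n_t=\Big(1-\frac1N\Big)m_t+\frac1N\,n^0_t .$$
For $N\ge2$ we have $c/N\le\rho\le C$, so that $|u|\le\ell:=C\ln N$ and $n(u^2)\le C$. Fix $t_1\ge2$ such that $n_t\in\U$ for $t\ge t_1$ and all large $N$. For $t\ge t_1$,
\begin{equation}\label{eqn}
\begin{gathered}
|\nabla u|+|\sigma|\le CN,\qquad|n(\sigma\varphi)-\dot y|\le\frac C{Nt},\\
\|\sigma\|_{L^2(n)}\le\frac Ct\,\big(t^{-p/2}+N^{-1/2}\big).
\end{gathered}
\end{equation}
The first bound comes from Remark \ref{remreg}. The other two follow from Theorem \ref{thmflow}, from Proposition \ref{propexp} applied to $n^0$, and from the convexity of $(a,b)\mapsto a^2/b$.

With $\eta=\widehat m(\varphi)-y_t$, define
$$\Gamma_t=e^{-NB_{y_t}(\eta)}\,n_t\oN,\qquad G_t=\Gamma_t\Big/\!\int\Gamma_t,\qquad R=\frac{\mathcal L^*\Gamma_t-\partial_t\Gamma_t}{\Gamma_t}.$$
Put $\delta=N^{-1/4}$ and introduce the exceptional set
$$\mathcal B_t=\{|\eta|>\delta\}\cup\Big\{\max_i|\sigma_t(x_i)|>\ell N^{1/8}/t\Big\}.$$
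By Proposition \ref{propexp}, Lemma \ref{lememp} (2) and H\"older's inequality,
\begin{equation}\label{eqbad}
G_t(\mathcal B_t)\le Ce^{-cN^{1/8}}\qquad\text{for }t\ge t_1 .
\end{equation}

\begin{proposition}\label{propkey}
For large $N$, $t\ge t_1$ and bounded $g\in H^1(G_t)$ with $G_t(g^2)=1$,
$$|G_t(g^2R)|\le G_t(|\nabla g|^2)+a_N(t)\big(\Ent_{G_t}(g^2)+1\big)+N^3G_t(g^2\mathbf 1_{\mathcal B_t}),$$
where $a_N(t)=C\,t^{-1}\big(t^{-p/2}+\ell^2N^{-1/8}\big)$.
\end{proposition}
\begin{proof}
We drop the index $t$. The vector $\eta_i=\eta-\varphi(x_i)/N$ does not depend on $x_i$. Set $k_i=NB_y(\eta)-NB_y(\eta_i)$. Under $G$, the conditional law of $x_i$ is proportional to $e^{-k_i}n$. By Taylor's formula,
\begin{equation}\label{eqk}
|k_i|\le C(|\eta_i|+1/N),\qquad e^{k_i}-1=\<\Phi''(y)\eta,\varphi(x_i)\>+O(|\eta|^2+1/N).
\end{equation}
The measure $\Gamma$ is proportional to $e^{\sum_iu(x_i)}\pi_*$, so $\mathcal L^*\Gamma=\sum_i\dv_i(\Gamma\,\nabla u(x_i))$. Also $\partial_t\ln\Gamma=\sum_i\sigma(x_i)+N\<\Phi''(y)\eta,\dot y\>$. Therefore
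\begin{equation}\label{eqR}
R=-\sum_i\nabla u(x_i)\cdot\nabla_ik_i-N\<\Phi''(y)\eta,\dot y\> .
\end{equation}

\emph{Step 1. Removing the velocity.} In the variable $x_i$ we have the identity
$$\dv\big((1-e^{-k_i})\,n\nabla u\big)=e^{-k_i}n\,\big(\nabla u\cdot\nabla_ik_i+(e^{k_i}-1)\sigma\big).$$
Let $\chi_i=\mathbf 1_{|\eta_i|\le2\delta}$, which does not depend on $x_i$. With $u$ and $\sigma$ evaluated at $x_i$, an integration by parts gives
\begin{multline}\label{eqswap}
-G(\chi_ig^2\,\nabla u\cdot\nabla_ik_i)=G\big(\chi_ig^2(e^{k_i}-1)\sigma\big)\\+2G\big(\chi_i(e^{k_i}-1)\,g\nabla_ig\cdot\nabla u\big).
\end{multline}
The absolute value of the last term is at most
$$\tfrac12G(|\nabla_ig|^2)+C\,G\big(\chi_i(|\eta_i|^2+N^{-2})\,g^2|\nabla u|^2\big).$$
Applying \eqref{eqIPP} to $ug^2$ yields the Caccioppoli inequality
$$n(g^2|\nabla u|^2)\le2n(g^2|u\sigma|)+4\ell^2\,n(|\nabla_ig|^2).$$
Since $k_i$ is bounded, it holds up to a constant for the conditional law of $x_i$. As $\delta\ell\to0$, for large $N$ the last term of \eqref{eqswap} is bounded in absolute value by
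$$G(|\nabla_ig|^2)+C\,G\big(g^2(|\eta|^2+1/N)\,|u\sigma|\big).$$

We sum over $i$ and insert the result in \eqref{eqR}. On $\mathcal B$, the total of all the terms multiplying $g^2$ is $O(N^2\ell)$ by \eqref{eqn}, including the terms with $\chi_i=0$. Outside $\mathcal B$ every $\chi_i$ equals $1$, and $\sigma(x_i)=\bar\sigma(x_i)$ where $\bar\sigma=\sigma\mathbf 1_{|\sigma|\le\ell N^{1/8}/t}$. Using \eqref{eqk} we get
$$|G(g^2R)|\le G(|\nabla g|^2)+C\,G(g^2S\,\mathbf 1_{|\eta|\le\delta})+N^3G(g^2\mathbf 1_{\mathcal B}),$$
where
$$S=N|\eta|\,|\widehat m(\bar\sigma\varphi)-\dot y|+(N|\eta|^2+1)\,\widehat m(\omega),\qquad\omega=(1+|u|)|\bar\sigma| .$$

\emph{Step 2. Fluctuations.} Let $\pi=g^2G$ and $H=H(\pi|n\oN)$. By Lemma \ref{lememp},
$$H+1\le C(\Ent_G(g^2)+1),\qquad N\pi(|\eta|^2)\le C(H+1).$$
Both $|\bar\sigma\varphi|$ and $\omega$ are bounded by $b=C\ell^2N^{1/8}/t$. By \eqref{eqn} and Proposition \ref{propexp}, $|n(\bar\sigma\varphi)-\dot y|\le C/(Nt)$.

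Apply Lemma \ref{lememp} (1) to $\bar\sigma\varphi$. We use Cauchy--Schwarz for $\zeta_1$, and $|\eta|\le\delta$ for $\zeta_2$. The first term of $S$ thus contributes at most
\begin{equation}\label{eqS}
C\big(\|\sigma\|_{L^2(n)}+\delta b\big)(H+1).
\end{equation}
When $|\eta|\le\delta$, the second term of $S$ is at most
$$(N|\eta|^2+1)\,n(\omega)+(N\delta|\eta|+1)\,|(\widehat m-n)(\omega)|.$$
Here $n(\omega)\le C\|\sigma\|_{L^2(n)}$, because $n(u^2)\le C$. By Cauchy--Schwarz and Lemma \ref{lememp} (1), this contribution is also bounded by \eqref{eqS}. We conclude with \eqref{eqn}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmchaos}]
\emph{(1) implies (2).} The maximum principle for \eqref{eqpart} gives $\pi_t\le e^{CN}\nu\oN$ at all times. Since $n_t\ge c\nu/N$, we may assume that $N$ is large. Put $T=N^{2/p}$. We distinguish three ranges of time.

\emph{Times $t\le t_1$.} We compare $\pi_t$ with $n_t\oN$. Each particle feels a drift which differs from that of the linear equation by $O(|\eta|)$. An integration by parts therefore gives
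$$\int g^2\,(\mathcal L^*-\partial_t)n\oN\le n\oN(|\nabla g|^2)+CN\,n\oN(g^2|\eta|^2).$$
By Lemma \ref{lememp} (1), inequality \eqref{eqhyp} holds with $V=0$ and a constant $a$. At time $0$ the density is at most $(1-1/N)^{-N}\le4$. Apply Lemma \ref{lemRenyi} from time $s>0$ and let $s\to0$. We find that $d\pi_t/dn_t\oN$ is bounded in $L^q(n_t\oN)$ on $[0,t_1]$, uniformly in $N$, for some fixed $q>1$. In particular (2) holds on this interval.

Since $B_y(\eta)\le C|\eta|^2$, H\"older's inequality and Lemma \ref{lememp} (2) then provide $q'\in(1,q)$, independent of $N$, with $\|d\pi_{t_1}/dG_{t_1}\|_{L^{q'}(G_{t_1})}\le C$.

\emph{Times $t_1\le t\le T$.} We have $\mathcal L^*G-\partial_tG=(R-G(R))\,G$. Proposition \ref{propkey} with $g=1$, together with \eqref{eqbad}, shows that $|G(R)|\le2a_N(t)$ on this interval. Hence \eqref{eqhyp} holds with $a=3a_N$ and $V_t=N^3\mathbf 1_{\mathcal B_t}$. Moreover
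$$\int_{t_1}^Ta_N(t)\,dt\le C+CN^{-1/8}\ln^3N\le C .$$
Let $\tilde\pi_t=f_tG_t\le\pi_t$ be the law of the system killed at rate $V$ after time $t_1$. By Lemma \ref{lemRenyi}, $\|f_t\|_{L^{q''}(G_t)}\le C$ for some fixed $q''>1$. The killed mass is thus at most
$$N^3\int_{t_1}^TG_t(f_t\mathbf 1_{\mathcal B_t})\,dt\le CN^3\,T\,e^{-cN^{1/8}} .$$
Write $\pi_t=(f_t+f'_t)G_t$. Then $0\le f'_t\le(CN)^N$, and $G_t(f'_t)$ is at most the killed mass. By convexity,
$$H(\pi_t|G_t)\le G_t(f_t\ln2f_t)+G_t(f'_t\ln2f'_t)\le C .$$
Lemma \ref{lememp} (2) gives $H(\pi_t|n_t\oN)\le C$.

\emph{Times $t\ge T$.} By Theorem \ref{thmflow}, $\chi^2(n_t|m_*)\le CN^{-2}$. Since $n_t\ge cm_*/N$, we also have $\chi^2(m_*|n_t)\le C/N$. Lemma \ref{lememp} (2) with $n=m_*$ and $y=y_*$ corresponds to $G=\pi_*$. Combining it with \eqref{eqtri}, we see that
$$H(\pi_t|n_t\oN)+1,\qquad H(\pi_t|m_*\oN)+1,\qquad H(\pi_t|\pi_*)+1$$
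are comparable for $t\ge T$. The first quantity is bounded at time $T$, and the last one is non-increasing. This proves (2).

If $dm_0/d\nu$ is bounded below, \eqref{eqmax} gives $n_t\le(1+C/N)m_t$. Then $H(\pi_t|m_t\oN)\le H(\pi_t|n_t\oN)+C$.

\smallskip
\emph{(2) implies (3).} Use Lemma \ref{lememp} (1) and $|n_t(\psi)-m_t(\psi)|\le2/N$.

\smallskip
\emph{(3) implies (1).} For fixed $N$, $\pi_t\to\pi_*$ in total variation by ergodicity. By (3) with scalar $\psi$, the measure $m_t$ is eventually within $CN^{-1/2}$ of the first marginal of $\pi_*$. As $N$ is arbitrary, $m_t$ converges in total variation to some $m_*$, which is also the limit of these marginals.

Let $y_*=m_*(\varphi)$ and $\eta=\widehat m(\varphi)-y_*$. Then (3) gives $N\pi_*(|\eta|^2)\le C$. Under $\pi_*$, the conditional law of $x_1$ is within $C(|\eta|+1/N)$ of $\mu_{y_*}$ in total variation. Hence $m_*=\mu_{y_*}$. Consequently \eqref{eqgap} holds, and $\pi_*=\mathcal Z^{-1}e^{-NB_{y_*}(\eta)}m_*\oN$. By Jensen's inequality, $\mathcal Z^{-1}=\pi_*(e^{NB_{y_*}(\eta)})\ge e^{-C}$.

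Take $m$ with $\Delta=\F(m)-\F(m_*)<\infty$, and put $\eta_m=m(\varphi)-y_*$. Under $m\oN$, the vector $\eta$ has mean $\eta_m$ and variance $O(1/N)$. So Taylor's formula and \eqref{eqgap} give
$$0\le H(m\oN|\pi_*)\le N\Delta+C .$$
In particular $\Delta\ge0$. Suppose that $N\Delta\le1$. The event $\{N|\eta|^2>K\}$ has $\pi_*$-probability at most $C/K$. By the entropy inequality, its $m\oN$-probability is at most $1/2$ if the constant $K$ is large. Chebyshev's inequality now yields $|\eta_m|^2\le C/N$.

Optimizing in $N$ gives $|\eta_m|^2\le C\Delta$, which is trivial when $\Delta>1$. By \eqref{eqgap}, $H(m|m_*)\le C\Delta$. This is (S).
\end{proof}

The particle system therefore inherits the rate of the flow.

\begin{corollary}\label{corrate}
Assume (H1)--(H3) and (S). For all $N\ge1$ and $t\ge0$,
$$c\,H(m_t|m_*)-\frac CN\le\frac1N\,H(\pi_t|\pi_*)\le C\,H(m_t|m_*)+\frac CN .$$
\end{corollary}
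\begin{proof}
By Lemma \ref{lememp} (2) we may replace $\pi_*$ by $m_*\oN$. The upper bound follows from \eqref{eqtri}, since $\chi^2(n_t|m_*)\le CH(m_t|m_*)+CN^{-2}$. For the lower bound, let $\pi^1_t$ be the first marginal of $\pi_t$. We have $H(\pi_t|m_*\oN)\ge N\mathfrak h^2(\pi_t^1,m_*)$ and $\mathfrak h^2(\pi^1_t,m_t)\le C/N$. Since $m_t\le Cm_*$, we also have $\mathfrak h^2(m_t,m_*)\ge cH(m_t|m_*)$. The triangle inequality for $\mathfrak h$ concludes.
\end{proof}

\begin{example}\textbf{Generalized Cauchy distributions.}

Let $\nu$ be of order $\alpha>0$, take a repulsive Gaussian pair interaction of any strength, and let $m_0$ have a bounded compactly supported density. Then Theorem \ref{thmchaos} (3) holds, although for $\alpha\le1$ the equilibrium does not even have a mean. By Example \ref{exrates}, $\frac1NH(\pi_t|\pi_*)$ is of exact order $t^{-\alpha/2}$ for $1\le t\le cN^{2/\alpha}$. \hfill$\diamondsuit$
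\end{example}

\begin{remark}
Our constants are not explicit, and they may depend on the dimension $d$. The boundedness of $\varphi$ is used throughout. We also do not prove the finer rate $k^2/N^2$ for the entropy of $k$ particles, obtained in \cite{LLF} under logarithmic Sobolev inequalities. \hfill$\diamondsuit$
\end{remark}

\appendix

\section{Proofs of Section 2}\label{appflow}

\begin{proof}[Proof of Proposition \ref{propstatic}]
If $\Phi$ is convex, (1) and (2) hold with $c=1$. Moreover $\F(m)-\F(m')\le H(m|\mu_y)-H(m'|\mu_y)$, as observed in \cite{NWS,Chi}, and this gives (3). We turn to the general case.

(1) Let $H'=H(m'|m)$ and $\eta=(m'-m)(\varphi)$, so that $|\eta|\le C\sqrt{H'}$ by Pinsker's inequality. As $B_y(\eta)$ is bounded, we may assume that $H'$ is less than a constant. Let $\varepsilon$ be the total variation distance from $m$ to $m_*$. Let $K$ be the Markov kernel of a maximal coupling, so that $mK=m_*$.

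The function $\psi=K\varphi-\varphi$ is bounded, and $m(|\psi|^2)\le C\varepsilon$. By the entropy inequality, $m'(|\psi|^2)=o(1)$ as $\varepsilon\to0$, uniformly in $m'$. Hence $\eta'=(m'K-m_*)(\varphi)$ satisfies
$$|\eta'-\eta|=|(m'-m)(\psi)|\le\mathfrak h(m',m)\,\big(2m(|\psi|^2)+2m'(|\psi|^2)\big)^{1/2}=o(1)\sqrt{H'} .$$
Since $|y-y_*|\le C\varepsilon$, we get $B_y(\eta)\ge B_{y_*}(\eta')-o(1)H'$. By coercivity and \eqref{eqgap},
$$B_{y_*}(\eta')\ge-(1-\gamma)H(m'K|mK)\ge-(1-\gamma)H' .$$
So (1) holds with $c=\gamma/2$ for small $\varepsilon$.

(2) For bounded $g$, take $m'=(1+sg)m$ in (1) and let $s\to0$. The general case follows by density.

(3) Define $\mathcal A g=m_*(g\varphi)$ on the centered functions of $L^2(m_*)$. By (2), $\mathrm{Id}+\mathcal A^*\Phi''(y_*)\mathcal A$ is invertible, and hence so is $\mathrm{Id}+\mathcal A\mathcal A^*\Phi''(y_*)$. The latter is the derivative at $y_*$ of $y\mapsto y-\mu_y(\varphi)$, a map which vanishes at $y_*$. For $m$ close to $m_*$ it follows that
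$$|y-y_*|^2\le C|y-\mu_y(\varphi)|^2\le CH(m|\mu_y).$$
Since $\chi^2(\mu_y|m_*)\le C|y-y_*|^2$, we conclude by \eqref{eqgap} and \eqref{eqtri}.
\end{proof}

\section{Proofs of Section 3}\label{appexp}

\begin{proof}[Proof of Lemma \ref{lemacc}]
Here $\rho=dm_t/d\mu_t$, and $\|\cdot\|$ is the norm of $L^2(\mu_t)$. By Theorem \ref{thmflow}, $\rho$ is bounded, $\|\rho-1\|\to0$, and
$$|\dot y|+\|h\|_\infty+\|\dot\rho\|\le C/t,\qquad\|\nabla\rho\|^2=-m(\sigma\rho)\le C/t .$$
Put $r=\partial_t^2m/\mu$ and $j=\nabla\dot\rho-h\nabla\rho$. Since $\partial_t\mu=-h\mu$,
$$r\mu=\dv(\mu j),\qquad r=\ddot\rho-2h\dot\rho-\dot h\rho+h^2\rho .$$
Furthermore $\mu(r)=0$, $\ddot y=\mu(r\varphi)$ and $\dot h=\<\Phi''(y)\ddot y,\varphi-\mu(\varphi)\>+O(t^{-2})$. In particular $\|\dot h\|_\infty\le C(\|r\|+t^{-2})$.

From $\|j\|^2=-\mu(r\dot\rho)-\mu(h\,j\cdot\nabla\rho)$ we get
\begin{equation}\label{eqj}
\|j\|^2\le C\,(\|r\|/t+t^{-3}).
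\end{equation}
Next, $\partial_tj=\nabla\ddot\rho-(\dot h+h^2)\nabla\rho-hj$, so that
$$\frac12\frac d{dt}\|j\|^2\le-\mu(r\ddot\rho)+C(\|r\|+t^{-2})\,t^{-1/2}\|j\|+C\|j\|^2/t .$$
The main term is
$$\mu(r\ddot\rho)=\|r\|^2+\<\Phi''(y)\ddot y,\ddot y\>+O\big(\|\rho-1\|\,\|r\|^2+t^{-2}\|r\|\big).$$
For large $t$ we have $\mu_t\in\U$, and $y_t-\mu_t(\varphi)\to0$. Proposition \ref{propstatic} (2) then gives $\mu(r\ddot\rho)\ge c\|r\|^2-Ct^{-4}$.

By \eqref{eqj}, any fixed multiple of $\|j\|^2/t$ is bounded by a small multiple of $\|r\|^2$ plus $Ct^{-4}$. Hence, for large $t$,
$$\frac d{dt}\|j\|^2+\frac4t\|j\|^2+c\|r\|^2\le Ct^{-4}.$$
Multiplying by $t^4$ and integrating yields $\int_1^ts^4\|\dot h_s\|_\infty^2\,ds\le Ct$. The lemma follows by Cauchy--Schwarz.
\end{proof}

\section{Proofs of Section 4}\label{appchaos}

\begin{proof}[Proof of Lemma \ref{lememp}]
Let $\bar n$ be the average over $i$ of the conditional laws, under $\pi$, of $x_i$ given $x_1,\dots,x_{i-1}$. The chain rule and the convexity of the entropy give $N\pi(H(\bar n|n))\le H$. By orthogonality of martingale increments,
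$$N\pi\big(|(\widehat m-\bar n)(\psi)|^2\big)\le\pi\big(\bar n(|\psi|^2)\big).$$

(1) Let $\vartheta=\sqrt{d\bar n/dn}-1$. Then $n(\vartheta^2)\le\min\{2,H(\bar n|n)\}$ and $\bar n(|\psi|^2)\le2n(|\psi|^2)+2b^2n(\vartheta^2)$. Take
$$\zeta_1=(\widehat m-\bar n)(\psi)+2n(\vartheta\psi),\qquad\zeta_2=n(\vartheta^2\psi).$$
The two bounds follow by Cauchy--Schwarz. For the last assertion use also $|\zeta_2|\le2b$.

(2) Put $\bar\eta=(\bar n-n)(\varphi)$. Then $N\pi(|\eta-\bar\eta|^2)\le C$ and $|\bar\eta|^2\le CH(\bar n|n)$. For every $\varepsilon>0$,
$$B_y(\eta)\ge B_{n(\varphi)}(\bar\eta)-\varepsilon|\bar\eta|^2-C_\varepsilon\big(|\eta-\bar\eta|^2+1/N\big).$$
With Proposition \ref{propstatic} (1) and a small $\varepsilon$, this gives
$$-(1+c)N\pi(B_y(\eta))\le H+C .$$
By part (1), $N\pi(|\eta|^2)\le C(H+1)$. Both inequalities hold for every $\pi$, so the Gibbs variational principle bounds $n\oN(e^{-(1+c)NB_y(\eta)})$ and $n\oN(e^{cN|\eta|^2})$. In particular $\mathcal Z\le C$, while $\mathcal Z\ge e^{-C}$ by Jensen's inequality. Finally
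$$H(\pi|G)=H+N\pi(B_y(\eta))+\ln\mathcal Z$$
is non-negative and lies between $cH-C$ and $C(H+1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemRenyi}]
The function $f$ is bounded, and is a weak solution in $H^1$ of its equation. The chain rule applies to $(f+\varepsilon)^q$. Letting $\varepsilon\to0$ gives, for fixed $q$,
$$\frac d{dt}G(f^q)=-q(q-1)\,G(f^{q-2}|\nabla f|^2)+(q-1)\int f^q(\mathcal L^*G-\partial_tG)-q\,G(Vf^q).$$
Put $g^2=f^q/G(f^q)$, and let $q$ depend on time. By \eqref{eqhyp},
\begin{multline*}
\frac d{dt}\ln\|f\|_{L^q(G)}\le\frac{q-1}q\Big(1-\frac4q\Big)G(|\nabla g|^2)-\frac1q\,G(Vg^2)\\+\Big(\frac{q'}{q^2}+\frac{q-1}q\,a\Big)\Ent_G(g^2)+\frac{q-1}q\,a .
\end{multline*}
Since $q'=-2a(q-1)$ and $q\le2$, the right hand side is at most $a$.
\end{proof}

\end{document}
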